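\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Simpler Regret Analysis for Cascading Bandits\\ with Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cascading bandits, an agent displays a ranked list and learns only from the items that the user examines before leaving. Xie, Chen, Wang and Li proposed two algorithms, CascadeRKC and CascadeRAC, for the case where an adversary corrupts this feedback. We give a simpler proof of their two high-probability regret bounds, keeping the algorithms and the confidence radii unchanged. Instead of counting plays for every item and position and transferring the counts between instances, we show that every list that survives $t$ rounds has regret of order $1/t$. The corruption term is then a harmonic sum. The proof needs only the inequalities of Hoeffding and Ville, covers all attraction probabilities in $[0,1]$, and slightly sharpens both bounds.
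\end{abstract}

\section{Introduction}

Online learning to rank improves a list of recommendations from the clicks it receives. In the cascade model \citep{craswell}, a user reads the list from the top and stops at the first attractive item. Cascading bandits \citep{kvetona} ask how many clicks an agent loses while learning which $K$ of $L$ items to show.

Clicks can be forged, and a few forged clicks can mislead an algorithm for a long time. \citet{xie} address this by running several instances of position-based elimination at different rates. An instance that is rarely run sees little corruption, and it imposes its eliminations on the faster ones. Their main results, Theorems 3 and 4 of that paper, bound the regret when the corruption level $C$ is known (CascadeRKC) and unknown (CascadeRAC).

Their proof splits the regret over $K(L-K)$ pairs using the decomposition theorem of \citet{kvetona}. For each pair it counts plays in a slow instance, transfers the count to the faster instances by a waiting-time argument, and bounds the fluctuation of the rewards. It also imports a variance-sensitive martingale inequality from \citet{lykouris}.

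In this paper, we replace that accounting by a bound on a single round. Position $k$ of any list is reached at least as often as position $k$ of the optimal list, which gives a rate at which the slow instance learns about that position. An inequality for products then shows that \emph{every} list it still allows after $t$ rounds has regret of order $1/t$. The faster instances display only such lists, so they need no analysis at all. One further counting step handles the rarely run instances of CascadeRAC.

The saving is in structure and prerequisites more than in page count, because the original argument passes over two points that a complete proof must address. Section~\ref{sec:discussion} describes them.

\section{Related Works}

The proof draws on two lines of research.

\subsection{Cascading Bandits}
The problem goes back to \citet{kvetona} and \citet{combes}. \citet{vial} study its minimax regret, and \citet{kaluguri} treat stochastically noisy observations. Two earlier ideas for handling rarely examined positions are used here. \citet{kvetonb} analyze a list through a prefix whose observation probability is comparable to that of the optimum, and Lemma~\ref{lem:round} adapts this device. \citet{wangchen} weight estimation errors by observation probabilities, and Lemma~\ref{lem:prefix} is an inequality of that kind.

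\subsection{Bandits Robust to Adversarial Corruptions}
\citet{lykouris} introduced the corruption model and the use of subsampled copies of arm elimination \citep{evendar}. The observation that a rarely run copy stays accurate, our Lemma~\ref{lem:event}(b,c), is theirs. \citet{gupta} make the dependence on $C$ additive. \citet{golrezaei} apply multiple instances to ranking with fake users, and already give priority to the least observed items. For cascading bandits, \citet{ghaffari} give a different algorithm with expected regret $O(LC+L\log T/\Delta)$, where $\Delta$ is the smallest gap. That result does not cover the elimination algorithms studied here. We know of no analysis of those algorithms other than that of \citet{xie}.

\section{Problem Setup}

The items $[L]=\{1,\dots,L\}$ have attraction probabilities
\[
1\ge w(1)\ge\dots\ge w(K)>w(K+1)\ge\dots\ge w(L)\ge0 .
\]
For $e>K$, let $\Delta_e=w(K)-w(e)$. Put $\Delta=\Delta_{K+1}$ and $H=\sum_{e>K}1/\Delta_e$. Fix $T\ge2$ and $\delta\in(0,1)$. Round $t\le T$ proceeds as follows.
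\begin{itemize}
\item The agent displays distinct items $A_t=(a_1,\dots,a_K)$.
\item The user has attraction indicators $R_t\in\{0,1\}^L$ and clicks the first attractive item. The reward is $f(A_t,R_t)=1-\prod_k(1-R_t(a_k))$.
\item The agent is told the clicked position, or that there was no click. If the round is attacked, the adversary sees $A_t$ and $R_t$ and replaces this report as it likes.
\end{itemize}

\begin{assumption}
Given the past and the agent's choices in round $t$, the $R_t(a)$ are independent Bernoulli variables with means $w(a)$.
\end{assumption}

\begin{assumption}\label{as:attack}
At most $C$ rounds are attacked. Whether round $t$ is attacked may depend on the whole past and on $R_t$, but not on the agent's random draw in round $t$.
\end{assumption}

Assumption~\ref{as:attack} makes precise the adaptive adversary of \citet{xie}, who chooses when to attack from earlier lists and clicks. The proof of their Lemma 1 relies on this timing, which is also that of \citet{lykouris}. Their protocol could instead be read as letting the adversary choose its rounds after seeing $A_t$. Under that reading both theorems are false (Section~\ref{sec:discussion}).

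With $A^*=(1,\dots,K)$, we bound the realized regret
\[
R(T)=\sum_{t=1}^T\bigl(f(A^*,R_t)-f(A_t,R_t)\bigr).
\]
It is convenient to work with $q(a)=1-w(a)$, which is nondecreasing in $a$. For a list $A$, define
\[
Q_k(A)=\prod_{i\le k}q(a_i),\qquad P_k=\prod_{i\le k}q(i),\qquad r(A)=Q_K(A)-P_K .
\]
Thus $r(A)$ is the expected regret of $A$. A round \emph{reaches} position $k$ if $R_t(a_i)=0$ for all $i<k$. This has probability $Q_{k-1}(A_t)\ge P_{k-1}$. We write $x\lesssim y$ when $x$ is at most an absolute constant times $y$.

\section{Algorithms}

We recall the algorithms of \citet{xie} in a common notation.

\subsection{The Position-based Elimination Algorithm}
The instances are linearly ordered. Instance $\ell$ stores, for each item, a count $n(a)$, the fraction $\hat q(a)$ of its recorded observations that were not clicks, and a radius $wd(a)$, which is infinite when $n(a)=0$. The \emph{interval} of $a$ is $[\hat q(a)-wd(a),\hat q(a)+wd(a)]$. Item $b$ \emph{beats} $a$ if
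\[
\hat q(b)+wd(b)\le\hat q(a)-wd(a).
\]
The instance also stores the set $U_k^\ell$ of items not yet eliminated at position $k$, initially $[L]$. Each round has four steps.
\begin{enumerate}
\item Draw instance $\ell$ with probability $p_\ell$.
\item For $k=1,\dots,K$, let $a_k$ be an unused item of $U_k^\ell$ with the smallest count. If there is none, take any unused item of $U_k^{\ell'}$ for the lowest $\ell'$ that has one.
\item In instance $\ell$, record the reported outcome of each $a_k\in U_k^\ell$ up to and including the reported click, or through the whole list if no click is reported.
\item For every $k$, remove each item beaten by at least $k$ items in instance $\ell$ from $U_k^{\ell'}$ for all $\ell'\le\ell$.
\end{enumerate}
Ties are broken arbitrarily. If no instance has an item in step 2, any unused item may be shown; this never happens on the event we analyze. By step 4, the sets $U_k^\ell$ shrink with time and grow with both $k$ and $\ell$.

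\subsection{The CascadeRKC Algorithm}
Here $C\ge1$ is known and $\lambda=\log(8LT/\delta)$. There are two instances $F<S$, and $p_S=1/C$. At count $n$, the radius is $\sqrt{\lambda/n}$ in $F$ and $\sqrt{\lambda/n}+2\lambda/n$ in $S$.

\subsection{The CascadeRAC Algorithm}
Here $C\ge0$ is unknown and $\lambda=\log(4LT\log T/\delta)$. The instances are $1,\dots,\lceil\log_2T\rceil$. For $\ell\ge2$ we have $p_\ell=2^{-\ell}$, and instance 1 takes the remaining probability. Every radius is $\sqrt{\lambda/n}+\lambda/n$.

\section{Theoretical Analysis}

This section states the lemmas and theorems, and the Appendix proves them. Since $R(T)\le T$, we may assume $T\ge1000$, so that $\lambda\ge9$.

Call an instance \emph{protected} if it is $S$ in CascadeRKC, or if $p_\ell C\le1$ in CascadeRAC. Instances above a protected one are protected. Their radius is
\[
\rho(n)=\sqrt{\lambda/n}+\gamma\lambda/n,\qquad\gamma\in\{1,2\}.
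\]
When one protected instance is under discussion, we drop its index. It \emph{allows} a list if $a_k\in U_k$ for every $k$. Its remaining errors are
\[
d_k=\max\bigl(\{0\}\cup\{q(a)-q(i):i\le k,\ a\in U_i\}\bigr),\qquad \sigma_k=d_1+\dots+d_k .
\]
Note that $d_1\le\dots\le d_K\le1$, and that $d_K\ge\Delta$ whenever some allowed list has positive regret.

\subsection{Regret Analysis of CascadeRKC}

The lemmas below hold for both algorithms. The first collects all the probability in the proof.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, statement (a) holds and every protected instance satisfies (b)--(e).
\begin{enumerate}
\item[(a)] $R(T)\le3\sum_t r(A_t)+\lambda/\Delta$.
\item[(b)] At most $\lambda/2$ of its rounds are attacked.
\item[(c)] At all times and for all $a$, $|\hat q(a)-q(a)|\le\frac34\rho(n(a))$.
\item[(d)] For all $t$ and $k$, it is drawn at most $2pt+\lambda$ times in the first $t$ rounds, and at least $ptP_{k-1}/2-\lambda$ of these draws reach position $k$.
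\item[(e)] Let $B$ be the set of its rounds with $r(A_t)>0$. With $d_K$ evaluated at the start of each round,
\[
\sum_{t\in B}d_K\,Q_{K-1}(A_t)\le2\sum_{t\in B}d_K\,\mathbf 1\{t\text{ reaches }K\}+2\lambda .
\]
\end{enumerate}
\end{lemma}

From now on we work on this event, with a fixed protected instance. The next lemma says how fast its errors fall.

\begin{lemma}\label{lem:speed}
We always have $[k]\subseteq U_k$, and the instance allows every list displayed by it or by a lower instance. Let $0<\varepsilon\le1$. Suppose that $|U_k|\le k+v$ at some time, and that at least $60(v+1)\lambda/\varepsilon^2$ later rounds of the instance reach position $k$. After those rounds, the interval of each $a\in U_k$ lies within $\varepsilon/2$ of $q(a)$, and $d_k\le\varepsilon$.
\end{lemma}

Take $v=L-k$ at time zero. By Lemma~\ref{lem:event}(d), the conclusion holds after $t$ rounds as soon as
\begin{equation}\label{eq:time}
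ptP_{k-1}\ge128L\lambda/\varepsilon^2 .
\end{equation}
Since also $d_k\le1$, after any $t\ge1$ rounds we have
\begin{equation}\label{eq:clock}
P_{k-1}d_k^2\le\eta_t:=\frac{128L\lambda}{pt}\qquad(1\le k\le K).
\end{equation}

The following inequality for products converts errors into regret.

\begin{lemma}\label{lem:prefix}
For every allowed list and every $k\le K$,
\[
q(k)(Q_k-P_k)\le\sigma_kQ_k\qquad\text{and}\qquad Q_k-P_k\le2\sigma_kQ_{k-1}.
\]
\end{lemma}

Items that are almost always clicked need one more fact.

\begin{lemma}\label{lem:sure}
After $t\ge1$ rounds, every $a\in U_k$ satisfies $q(a)\lesssim\sqrt L\,\bigl(q(k)+\sqrt{\eta_t}\bigr)$.
\end{lemma}

If $w(1)\le1-1/L$, this lemma can be skipped. The trivial inequality $q(a)\le Lq(k)$ then takes its place and still yields the bounds of \citet{xie}.

We can now bound the regret of a single round.

\begin{lemma}\label{lem:round}
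After $t\ge1$ rounds, every allowed list satisfies $r(A)\lesssim(K/\Delta+\sqrt L)\,\eta_t$.
\end{lemma}

Summing over $t$ gives the first theorem. Its right-hand bound is Theorem 3 of \citet{xie}.

\begin{theorem}\label{thm:known}
With probability at least $1-\delta$, CascadeRKC satisfies
\[
R(T)\lesssim\Bigl(\frac K\Delta+\sqrt L\Bigr)LC\lambda\log T
\lesssim\sum_{e=K+1}^L\frac{KLC\log^2(LT/\delta)}{\Delta_e}.
\]
\end{theorem}

\subsection{Regret Analysis of CascadeRAC}

The same sum covers all unprotected instances at once. Lemmas~\ref{lem:speed} and~\ref{lem:prefix} show that each protected instance adds $O(KH\lambda)$. The last bound below is Theorem 4 of \citet{xie}.

\begin{theorem}\label{thm:agnostic}
With probability at least $1-\delta$, CascadeRAC satisfies
\begin{align*}
R(T)&\lesssim\Bigl(\frac K\Delta+\sqrt L\Bigr)LC\lambda\log T+KH\lambda\log T\\
&\lesssim\sum_{e=K+1}^L\frac{K\bigl(LC\log(LT/\delta)+\log T\bigr)\log(LT/\delta)}{\Delta_e}.
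\end{align*}
\end{theorem}

\subsection{Discussions}\label{sec:discussion}

\begin{itemize}
\item \textbf{The original argument.} The transfer step of \citet{xie} assumes that a surviving item is sampled in a $1/L$ share of the slow rounds. But a count grows only when the item is examined, and this can have arbitrarily small probability. Their argument also bounds how often $e$ replaces the optimal item $k$ by how often $e$ is played at position $k$. These events differ: the list $(2,3)$ has item 3 at position 2, yet omits item 1. Lemma~\ref{lem:round} makes both steps unnecessary.

\item \textbf{The timing of attacks.} Suppose the adversary may choose its rounds after seeing the list. Then an attack in the style of \citet{jun} and \citet{liushroff} defeats both algorithms. Take $K=1$, $L=2$, $w=(1,\frac12)$, $\delta=\frac14$ and $C=\lceil\log^3T\rceil$, and erase every click on item 1. Item 2 is never beaten, so each instance keeps the two counts balanced until item 1 is removed. By Hoeffding's inequality, with probability at least $\frac34$ this takes $O(\lambda)$ displays in every instance. The attack then uses $O(\log^2T)$ rounds, which is within the budget for large $T$. Hence $R(T)\ge T/3$ with probability at least $\frac34-o(1)$, while the claimed bounds are polylogarithmic in $T$.
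\end{itemize}

\section{Conclusion}

We proved the regret bounds of CascadeRKC and CascadeRAC by bounding the regret of every list that a protected instance allows. The argument never looks at the statistics of an unprotected instance. The bounds therefore remain valid if those instances are replaced by any rules that respect the eliminations of the protected ones.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:event}}

We use two standard facts.
\begin{itemize}
\item A sum of $m$ independent Bernoulli variables is within $\sqrt{m\lambda/2}$ of its mean, except with probability $2e^{-\lambda}$ \citep{hoeffding}.
\item Let $X_t$ be adapted and $y_t$ predictable, with $\EE[e^{X_t}\mid\mathcal F_{t-1}]\le e^{y_t}$. Then $\sum_{s\le t}X_s\le\sum_{s\le t}y_s+u$ for all $t$, except with probability $e^{-u}$ \citep{ville}. We take $u=\lambda$ unless stated otherwise.
\end{itemize}

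\begin{proof}
(a) Condition on the past and on $A_t$, and let $X$ be the realized regret of the round. If $A_t$ is a permutation of $[K]$, then $X=0$. Otherwise $P_K\le Q_K\,q(K)/q(K+1)\le(1-\Delta)Q_K$, so $\EE X^2\le Q_K+P_K\le2r(A_t)/\Delta$. As $e^y\le1+y+y^2$ for $|y|\le1$, we get $\EE e^{\Delta X}\le e^{3\Delta r(A_t)}$. Apply Ville's inequality.

(b) Let $Z_t$ indicate an attack, and let $X_t=2Z_t\mathbf 1\{\text{the instance is drawn}\}$. By Assumption~\ref{as:attack}, given the past and $Z_t$ we have $\EE e^{X_t}\le e^{6.39pZ_t}$. Since $p\sum_tZ_t\le1$, the choice $u=\lambda-6.39$ gives (b), except with probability $600e^{-\lambda}$.

(c) Consider the rounds of the instance in which $a$ would be recorded under a truthful report. Whether a round is of this kind is determined by the past, the agent's choices, and the indicators ahead of $a$. The successive values of $R_t(a)$ in these rounds are therefore independent Bernoulli variables with mean $w(a)$. Apply Hoeffding's inequality for all $a$ and all $m\le T$.

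Each attacked round changes the number of samples, and their centered sum, by at most one. So for $n=n(a)\ge\lambda$, part (b) gives
\[
n|\hat q(a)-q(a)|\le\sqrt{(n+\lambda/2)\lambda/2}+\lambda/2
\le\sqrt{n\lambda/2}+0.68\lambda\le\tfrac34n\rho(n).
\]
For $n<\lambda$ the claim is trivial, because $\rho(n)>2$.

(d), (e) A variable $X\in[0,1]$ with mean $\mu$ has $\EE e^X\le e^{2\mu}$ and $\EE e^{-X}\le e^{-\mu/2}$. For (d), apply Ville's inequality to the indicator that the instance is drawn and position $k$ is reached. Given the past, its mean is at least $pP_{k-1}$, and equals $p$ for $k=1$. For (e), use $X=d_K\mathbf 1\{t\in B,\ t\text{ reaches }K\}$ and condition also on the drawn instance and the list.

If at most $J$ instances are protected, with $J\ge1$, the total failure probability is at most
\[
J(2LT+K+603)e^{-\lambda}\le2.5JLTe^{-\lambda}.
\]
This is at most $\delta$, since we may take $J=1$ for CascadeRKC and $J=\lceil\log_2T\rceil\le1.6\log T$ for CascadeRAC.
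\end{proof}

\section{Proof of Lemma~\ref{lem:speed}}

\begin{proof}
By Lemma~\ref{lem:event}(c), $b$ can beat $a$ in a protected instance only if $q(b)<q(a)$. Only protected instances remove items from $U_k$, so $[k]\subseteq U_k$. Hence $U_k$ always has an unused item when position $k$ is filled. Lower instances have smaller sets, so step 2 of the algorithm selects from $U_k$ for them too.

Let $m=\lceil25\lambda/\varepsilon^2\rceil$, and let $W$ be the set $U_k$ at the starting time. Call an item of $W$ \emph{short} while its count is below $m$. By Lemma~\ref{lem:event}(b), at least $2m+2vm$ of the given rounds are not attacked. Each of these records $k$ items of $W$, and so misses at most $v$.

An item that is short after the first $2m$ of these rounds was missed more than $m$ times. Thus at most $2v$ items are then short. In each further round, if $U_k$ contains a short item $b$, then either $b$ is among $a_1,\dots,a_k$ or $n(a_k)\le n(b)$. Either way a short item is recorded. After $2vm$ further rounds, $U_k$ therefore has no short item.

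By Lemma~\ref{lem:event}(c), the interval of each $a\in U_k$ now lies within $\frac74\rho(m)\le\frac74(\frac15+\frac2{25})\varepsilon<\varepsilon/2$ of $q(a)$. If $i\le k$ and $a\in U_i$ had $q(a)-q(i)>\varepsilon$, then all of $1,\dots,i$ would beat $a$, and $a$ would have left $U_i$. Hence $d_k\le\varepsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:prefix}}

\begin{proof}
We may assume $Q_k>0$. Put $z=1-P_k/Q_k\in[0,1]$. Match the entries $e>k$ among $a_1,\dots,a_k$ with the items $j(e)\le k$ missing from this prefix. Then $q(j(e))\le q(k)\le q(e)$. Since $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$,
\[
q(k)z=q(k)\Bigl(1-\prod_e\frac{q(j(e))}{q(e)}\Bigr)
\le\sum_e\bigl(q(e)-q(j(e))\bigr)
=\sum_{i\le k}\bigl(q(a_i)-q(i)\bigr)\le\sigma_k .
\]
This is the first claim. The second follows from
\[
Q_k-P_k=Q_{k-1}q(a_k)z\le Q_{k-1}\bigl(q(k)z+d_k\bigr)\le2\sigma_kQ_{k-1}.\qedhere
\]
\end{proof}

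\section{Proof of Lemma~\ref{lem:sure}}

\begin{proof}
First we note that eliminations take time. Suppose $b$ is beaten in round $s$ in a protected instance $\ell$, at count $n$. Then $\rho(n)\le\hat q(b)$, so $\rho(n)\le\min\{1,4q(b)\}$ by Lemma~\ref{lem:event}(c). Hence $n\ge2\lambda$ and $nq(b)^2\ge\lambda/16$. Lemma~\ref{lem:event}(d) now gives $n\le4p_\ell s$, so
\begin{equation}\label{eq:late}
p_\ell\,s\,q(b)^2\ge\lambda/64 .
\end{equation}

Suppose that $x=q(a)>c\sqrt L\,(q(k)+\sqrt{\eta_t})$ for a large absolute constant $c$. We show that $a\notin U_k$ after $t$ rounds. Implied constants below do not depend on $c$. Since $x-q(1)\ge x/2$, inequality \eqref{eq:clock} for position 1 shows that $a$ leaves $U_1$ in a round $\tau\le513L\lambda/(px^2)\le t$. Let $\ell$ be the instance that removes it. This instance is protected, $p_\ell\le p$, and $p/p_\ell\lesssim L$ by \eqref{eq:late}. All statistics below belong to $\ell$.

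\emph{From round $\tau$ on, the lower end of the interval of $a$ is at least $\varepsilon:=x/21$.}
Through round $\tau$, item $a$ is eligible at every position. Another item is recorded only if $a$ is recorded ahead of it or its count is at most $n(a)$. So after round $\tau$ all counts are at most $n_0+1$, where $n_0=n(a)\ge2\lambda\ge18$. Because $a$ is beaten at that moment,
\[
\hat q(a)\ge\rho(n_0)+\rho(n_0+1)\ge1.9\rho(n_0),
\qquad\text{and hence}\qquad x\ge1.15\rho(n_0).
\]
Consider a count $n\ge n_0$. If $n\le3n_0$, then, since the number of recorded non-clicks cannot fall,
\[
n\hat q(a)\ge1.9\,n_0\rho(n_0)\ge(1.9/\sqrt3)\,n\rho(n).
\]
If $n>3n_0$, then $\rho(n_0)\ge\sqrt3\rho(n)$, so $\hat q(a)\ge x-\frac34\rho(n)\ge(1.15\sqrt3-\frac34)\rho(n)$. In both cases the lower end $y=\hat q(a)-\rho(n)$ is at least $0.09\rho(n)$. Thus $x\le y+\frac74\rho(n)\le21y$, as claimed.

\emph{Items $1,\dots,k$ beat $a$ by round $t$.}
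Let $s=\lceil128L\lambda/(p_\ell\varepsilon^2)\rceil$, so that $s\ge\tau$. Our assumption on $x$ gives
\[
s\lesssim\frac{L^2\lambda}{px^2}\lesssim\frac t{c^2},
\qquad p_\ell\,s\,q(k)^2\lesssim\frac\lambda{c^2}.
\]
For large $c$ we thus have $s\le t$, and by \eqref{eq:late} none of $1,\dots,k$ is beaten in any instance $\ell'\ge\ell$ by round $s$. These items therefore remain in $U_1^\ell$. By \eqref{eq:time} for instance $\ell$ and position 1, the upper ends of their intervals after round $s$ are at most $q(k)+\varepsilon/2\le\varepsilon$. All of them beat $a$, so $a\notin U_k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Write $\eta=\eta_t$ and assume $r(A)>0$. Let $k$ be the first index with $Q_k>2P_k$, or $k=K$ if there is none. Then $Q_{k-1}\le2P_{k-1}$.

If $k=K$, then Lemma~\ref{lem:prefix}, the bound $d_K\ge\Delta$ and \eqref{eq:clock} give
\[
r(A)\le4KP_{K-1}d_K\le4K\eta/\Delta .
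\]

Now let $k<K$. Then $Q_k<2(Q_k-P_k)$, so Lemma~\ref{lem:prefix} gives
\begin{equation}\label{eq:bad}
q(k)\le2\sigma_k,\qquad Q_k\le8P_{k-1}\sigma_k .
\end{equation}
For $i\le k$ we have $P_{k-1}\le P_{i-1}q(k)^{k-i}$, so \eqref{eq:clock} yields
\begin{equation}\label{eq:geo}
P_{k-1}d_i^2\le\eta\,q(k)^{k-i}.
\end{equation}

If $q(k)\ge\frac14$, then $\sigma_k\ge\frac18$. By \eqref{eq:bad}, Cauchy--Schwarz and \eqref{eq:geo},
\[
r(A)\le Q_k\le64P_{k-1}\sigma_k^2\le64K\eta\sum_{j\ge0}q(k)^j
=\frac{64K\eta}{w(k)}\le\frac{64K\eta}\Delta .
\]

If $q(k)<\frac14$, summing the square roots of \eqref{eq:geo} gives $\sqrt{P_{k-1}}\,\sigma_k\le2\sqrt\eta$. Since $Q_k>P_k$, the first $k$ entries include an item larger than $k$. Hence $q(k+1)\le q(k)+d_k\le3\sigma_k$. Applying Lemma~\ref{lem:sure} to $a_{k+1}\in U_{k+1}$, we obtain
\[
r(A)\le Q_k\,q(a_{k+1})\lesssim\sqrt L\,P_{k-1}\sigma_k\bigl(\sigma_k+\sqrt\eta\bigr)\lesssim\sqrt L\,\eta .\qedhere
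\]
\end{proof}

\section{Proof of Theorem~\ref{thm:known}}

\begin{proof}
By Lemma~\ref{lem:speed}, every displayed list is allowed by $S$, for which $p=1/C$. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:sum}
\sum_tr(A_t)\lesssim1+\Bigl(\frac K\Delta+\sqrt L\Bigr)\sum_{t=1}^{T-1}\frac{L\lambda}{pt}
\lesssim\Bigl(\frac K\Delta+\sqrt L\Bigr)LC\lambda\log T .
\end{equation}
The first bound follows from Lemma~\ref{lem:event}(a). For the second, use $1/\Delta\le H$, $L\le2K(L-K)\le2KH$ and $\log T\le\lambda\lesssim\log(LT/\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}

\begin{proof}
If no instance is protected, then $C>T$ and the claim is trivial. Otherwise, if some instance is unprotected, the lowest protected one has $p\ge1/(3C)$. It allows every list displayed by an unprotected instance, so \eqref{eq:sum} bounds the total of $r(A_t)$ over those rounds.

Now fix a protected instance. For $\varepsilon\in\{\frac12,\frac14,\dots\}$, let $v(\varepsilon)$ be the number of $e>K$ with $\Delta_e\le2\varepsilon$. Consider the rounds of $B$ that start with $\varepsilon<d_K\le2\varepsilon$. If there are any, then $v(\varepsilon)\ge1$, and $|U_K|\le K+v(\varepsilon)$ at the first of them. By Lemma~\ref{lem:speed}, only $O(v(\varepsilon)\lambda/\varepsilon^2)$ of them reach position $K$. Lemma~\ref{lem:prefix} and Lemma~\ref{lem:event}(e) now give
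\[
\sum_{t\in B}r(A_t)\le2K\sum_{t\in B}d_KQ_{K-1}(A_t)
\lesssim K\lambda\Bigl(1+\sum_\varepsilon\frac{v(\varepsilon)}\varepsilon\Bigr)
=K\lambda\Bigl(1+\sum_{e>K}\ \sum_{\varepsilon\ge\Delta_e/2}\frac1\varepsilon\Bigr)
\lesssim KH\lambda .
\]
Add this over the at most $\lceil\log_2T\rceil$ protected instances and apply Lemma~\ref{lem:event}(a). This proves the first bound. The second follows from the inequalities at the end of the previous proof.
\end{proof}

\end{document}
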